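# Two Bits per Parameter: The Capacity of Deep Residual Networks Near Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Yu, Zhu and Hayou singled out Depth-$\mu$P among depthwise parametrizations because it maximizes *feature diversity*, arguing informally that less diverse networks waste their parameters. We prove a sharp form of this statement for training near initialization. We study residual networks of width $n$ and depth $L$, with one matrix per block and a positively homogeneous nonlinearity. They are trained on Gaussian inputs of dimension $d\le n$ with random binary labels, where $d,L\to\infty$ and $nL$ is at most polynomial in $d$.

Suppose the branch multiplier is proportional to $1/\sqrt L$ and a nonlinear activation follows the matrix. With a centered output and a large output multiplier, SGD then fits $(2-\varepsilon)n^2L$ labels to training error $\varepsilon$, in a number of epochs independent of width and depth. For the linearized network the constant $2$ is optimal, and the corresponding constant for regression is $1$. When $d=o(n)$, every smaller power-law multiplier, and every block with the nonlinearity before the matrix, leaves the linearized network with only $o(1)$ labels per parameter in a bounded number of epochs. The proof combines a local analysis of activation kinks with a quantitative version of Cover's theorem that needs no Gaussian equivalence.

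## 1 Introduction

A residual network with $L$ blocks of width $n$ has $N=n^2L$ hidden parameters. If it has an infinite-depth limit, neighboring blocks see almost the same input and receive almost the same gradient. It is then unclear whether doubling $L$ gives the optimizer anything new to work with.

Yang et al. [1] made this concern the basis for choosing a parametrization. Every branch multiplier $L^{-\alpha}$ with $\alpha\ge 1/2$ is stable at initialization. They prefer $\alpha=1/2$, Depth-$\mu$P, because only there do the features vary along the depth like a Brownian path. They also observe that the *post-nonlin* block $\phi(Wx)$ keeps gaining training performance from depth while the *pre-nonlin* block $W\phi(x)$ does not, and they attribute this to *gradient diversity*. Both arguments appeal to wasted capacity, but capacity is neither defined nor computed.

We measure capacity by the number of random labels that SGD fits in a bounded number of epochs, and we compute it in the linearized regime.

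**Table 1.** Classification of random labels by the linearized network, for Gaussian inputs with $d=o(n)$, $nL\le d^{O(1)}$ and $L\to\infty$. The last column is for fixed $b\in(0,2)$.

| Block | Multiplier | Labels fitted in $O(1)$ epochs | Epochs for $bN$ labels |
|---|---|---|---|
| Post-nonlin, $\phi$ nonlinear | $L^{-1/2}$ | $(2-\varepsilon)\,n^2L$ | $O(1)$ |
| Post-nonlin | $L^{-\alpha}$, $\alpha>1/2$ | $O(ndL)$ | $\Omega(L^{2\alpha-1})$ |
| Pre-nonlin, or $\phi$ linear | $L^{-\alpha}$, $\alpha\ge1/2$ | $O(n^2)$ | $\Omega(L^{2\alpha})$ |

### 1.1 Depth-$\mu$P Uses Every Parameter

A linear classifier with $N$ parameters cannot store more than about $2N$ random labels [2]. Theorem 5.2 shows that a post-nonlin network with the Depth-$\mu$P multiplier attains this bound, for ReLU, absolute value and every other nonlinear homogeneous activation. There is no logarithmic loss, and the depth may be much smaller or polynomially larger than the width. The threshold depends on the shape of the network only through $n^2L$, even when the input dimension is far below the width.

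### 1.2 Impossibility Results for the Other Choices

Theorem 5.3 shows that both kinds of diversity are needed. Without gradient diversity, depth adds no capacity. Without feature diversity, each neuron uses only about $d$ of its $n$ weights. These are lower bounds on the distance that the weights of the linearized network must travel, so they are not specific to SGD.

### 1.3 Scope

The initialization and branch multiplier are those of [1]. The output multiplier is much larger than that of $\mu$P, so training stays close to its linearization. Our positive result is about SGD on the actual network, and our negative results are about the linearized network. We do not determine capacity in the feature-learning regime.

## 2 Related Works

### 2.1 Depth Scaling

The multiplier $1/\sqrt L$ was studied at initialization in [3, 4] and during training in [1, 5]. The limiting kernel recursions in our Lemma A.2 are of the kind derived there. Dey et al. [6] advocate $1/L$ scaling for transformers. Chizat [7] and Chaintron, Chizat and Maass [8] show that depth multiplies the effective width in the convergence to the large-scale limit. Zhou and Bordelon [9] study a joint scaling that keeps both feature diversity and nonlinear updates within blocks. The limits in these works are taken with the dataset fixed. Here the dataset grows in proportion to the number of parameters.

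### 2.2 Memorization

The threshold $2N$ for points in general position is due to Cover [2], and Gardner [10] computed the margin below it for i.i.d. patterns. General position alone gives no margin, and hence no bound on training time.

In the kernel or lazy regime [11, 12], two-layer networks memorize with a parameter count that is optimal up to logarithms [13, 14]. Bombari, Amani and Mondelli [15] obtained such a result for networks of constant depth. The results of [14, 15] give exact interpolation, whereas ours leaves an arbitrarily small constant loss. Sharp asymptotics for shallow feature maps follow from Gaussian universality [16, 17]. To our knowledge, no earlier result for randomly initialized networks gives a trainable capacity that grows linearly with unbounded depth, or a sharp constant for a deep network.

We use two known devices. High Hadamard powers of an incoherent Gram matrix are close to the identity, as in [18]. Faces of a random cone can be counted by symmetry of signs, as in Cover and Efron [19].

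## 3 Warm-Up: Counting Gradient Directions

This section is informal. In a post-nonlin block, the gradient of the output with respect to $W^l$ is proportional to
$$\big(\phi'(h^l)\odot q^l\big)\,(x^{l-1})^\top ,$$
where $x^{l-1}$ is the stream, $h^l=W^lx^{l-1}$, and $q^l$ is the backward signal.

**Without gradient diversity.** Both $x^l$ and $q^l$ are continuous in $l/L$. If the factor $\phi'(h^l)$ is absent, the gradient is almost constant on each of $K$ windows of consecutive layers. It is then close to a space of dimension $Kn^2$, however large $L$ is.

**Without feature diversity.** If $\alpha>1/2$, then $x^{l-1}\approx x^0$, which lies in a fixed space of dimension $d$. The gradient is close to a space of dimension $ndL$.

**With both.** Perturb the input by $s$ times a Gaussian vector $z$. A fraction of order $s$ of the neurons cross their kinks. Different neurons respond to nearly orthogonal components of $z$, so their responses are almost uncorrelated in high Hermite degree and cannot cancel. Applied to the stream, this shows that the Brownian part of $x^l$ spreads over almost all $n$ directions. Applied to the gradient, it shows that the $nL$ neurons contribute their $n$ directions separately.

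## 4 Preliminaries

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Let $G=I-\mathbf 1\mathbf 1^\top/n$ be mean subtraction. Fix $a>0$, $\alpha\ge1/2$ and $p\ge1$. Limits are taken along any sequence of sizes with
$$d,L\to\infty,\qquad d\le n,\qquad nL\le d^p .$$
Constants $C,c>0$ may depend on $a,p,\phi$.

### 4.1 Our Setup

Every nonzero positively homogeneous nonlinearity is a multiple of
$$\phi(t)=\phi_1t+\phi_2|t|,\qquad \phi_1^2+\phi_2^2=1 .$$
We call $D=\phi_2^2$ its *gradient diversity*. This is the variance of $\phi'$ at a standard Gaussian. It equals $0$ for the identity, $1/2$ for normalized ReLU and $1$ for absolute value.

Let $U\in\mathbb R^{n\times d}$ be fixed, with $|U|^2=d$ and $\|U\|\le3$. The matrices $W^1,\dots,W^L\in\mathbb R^{n\times n}$ and the readout $v\in\mathbb R^n$ have independent standard Gaussian entries. Put $a_L=aL^{1/2-\alpha}$ and $\beta=a_L/\sqrt{nL}$. The network is $f=v^\top x^L$, where $x^0=U\xi/\sqrt d$ and
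$$x^l=x^{l-1}+\beta\,G\phi(h^l),\quad h^l=W^lx^{l-1}\qquad\text{(post-nonlin)},$$
$$x^l=x^{l-1}+\beta\,W^l\phi(x^{l-1})\qquad\text{(pre-nonlin)}.$$
Rescaling $x$ by $\sqrt n$ and $W$ by $1/\sqrt n$ gives the networks of [1] with branch multiplier $aL^{-\alpha}$. Only $W=(W^l)_l\in\mathbb R^N$ is trained.

Let $J^{m,l}=\partial x^m/\partial x^l$, $p^l=(J^{L,l})^\top v$ and $q^l=Gp^l$. The normalized gradient at initialization is $g(\xi)=a_L^{-1}\nabla_Wf(\xi)\in\mathbb R^N$. Its $l$-th block is
$$\frac{(\phi'(h^l)\odot q^l)(x^{l-1})^\top}{\sqrt{nL}}\quad\text{(post-nonlin)},\qquad \frac{p^l\,\phi(x^{l-1})^\top}{\sqrt{nL}}\quad\text{(pre-nonlin)}. \tag{1}$$

### 4.2 Training

The data are $P\le3N$ independent inputs $\xi_b\sim\mathcal N(0,I_d)$ with independent uniform labels $y_b\in\{\pm1\}$. Write $g_b=g(\xi_b)$. Following [12], the predictor with output multiplier $\Gamma$ is
$$F_\theta(\xi)=\frac{\Gamma}{a_L}\big(f(W+\theta/\Gamma;\xi)-f(W;\xi)\big).$$
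The *linearized network* is $F_\theta(\xi)=\langle\theta,g(\xi)\rangle$.

We consider two losses, each with an associated constant $b_\ell$:
$$\ell(F,y)=\tfrac12(F-y)^2,\quad b_\ell=1;\qquad\qquad \ell(F,y)=\tfrac12(1-yF)_+^2,\quad b_\ell=2 .$$
The training loss $\mathcal L(\theta)$ is the average of $\ell$ over the data. The fraction of misclassified examples is at most $2\mathcal L(\theta)$.

SGD starts at $\theta=0$ and uses one uniformly chosen example per step, with step size $\eta$. After $E$ epochs, that is $EP$ steps, it returns the average iterate $\bar\theta$. By Lemma A.1 there is $\eta_0=\eta_0(a)>0$ such that $\eta_0\max_b|g_b|^2\le1/2$ with probability $1-o(1)$. We always take a fixed $\eta\in(0,\eta_0]$.

## 5 Classification of Depthwise Parametrizations by Capacity

**Definition 5.1 (Capacity).** The linearized network *stores $b$ labels per parameter* if, for every $\varepsilon>0$, there is a constant $E$ with the following property. For $P=\lfloor bN\rfloor$ and all large sizes, $E$ epochs of SGD give $\mathcal L(\bar\theta)\le\varepsilon$ with probability at least $1-\varepsilon$. Its *capacity* is the supremum of such $b>0$, or $0$ if there is none.

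### 5.1 Main Results

**Theorem 5.2 (Every parameter is used).** Consider the post-nonlin network with $\alpha=1/2$ and $D>0$. For every $\varepsilon\in(0,1)$ there is $E=E(\varepsilon,\eta,a,p,\phi)$ such that the following holds for all large sizes. If
$$P\le(b_\ell-\varepsilon)\,n^2L,$$
then $E$ epochs of SGD give $\mathcal L(\bar\theta)\le\varepsilon$ with probability at least $1-\varepsilon$. This holds for the linearized network, and for the network itself with any $\Gamma\ge N^5$.

**Theorem 5.3 (Converses).** Consider the linearized network, with either loss, any $\phi$ and any $\alpha\ge1/2$.

1. If $P\ge(b_\ell+\varepsilon)N$, then $\inf_\theta\mathcal L(\theta)\ge c(\varepsilon)>0$ with probability $1-o(1)$.
2. Let $\sigma^2$ be any of the following quantities whose condition holds:
$$\sigma^2=\begin{cases}L^{1-2\alpha}n^2/P&\text{pre-nonlin, }P\ge40n^2,\\ D+L^{1-2\alpha}n^2/P&\text{post-nonlin, }P\ge40n^2,\\ L^{1-2\alpha}&\text{post-nonlin, }P\ge40ndL.\end{cases}$$
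For every $\delta\in(0,1)$, with probability at least $1-\delta-o(1)$, every $\theta$ with $\mathcal L(\theta)\le1/100$ satisfies $|\theta|^2\ge c\delta P/\sigma^2$, and SGD needs $\eta E\ge c\delta/\sigma^2$ to reach that loss. Here $c$ depends only on $a$.

Taking $P=\lfloor bN\rfloor$ in these theorems gives a dichotomy.

**Corollary 5.4 (Zero–two law).** Suppose $d=o(n)$. If the block is post-nonlin, $\phi$ is nonlinear and $\alpha=1/2$, the capacity is $2$ for classification and $1$ for regression. For every other choice of block, $\phi$ and $\alpha\ge1/2$, it is $0$.

### 5.2 Two Ingredients

The first ingredient says that the gradient of a fresh example stays a constant distance away from every subspace of proportional codimension. Below, $\Pi$ ranges over orthogonal projections of $\mathbb R^N$.

**Proposition 5.5 (Gradients are spread).** In the setting of Theorem 5.2, for all $\varepsilon,\delta>0$ there is $c_*=c_*(\varepsilon,\delta,a,p,\phi)>0$ such that, with probability at least $1-\delta-o(1)$ over $(W,v)$,
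$$\mathbb E_\xi|g(\xi)|^2\le C,\qquad \sup_{\operatorname{rank}\Pi\ge\varepsilon N}\mathbb P_\xi\big(|\Pi g(\xi)|^2<c_*\big)=o(1).$$

The second says that this property alone gives Cover's threshold with a margin.

**Proposition 5.6 (Quantitative Cover theorem).** Fix $\varepsilon,\delta\in(0,1)$ and $c_*,B>0$, and let $N\to\infty$. Let $g_1,\dots,g_P\in\mathbb R^N$ be any i.i.d. vectors, with independent uniform labels, such that
$$\mathbb E|g_1|^2\le B,\qquad \sup_{\operatorname{rank}\Pi\ge\varepsilon N/4}\mathbb P\big(|\Pi g_1|^2<c_*\big)=o(1).$$
If $P\le(b_\ell-\varepsilon)N$, there is a random linear predictor $\theta^*$ with
$$\mathbb E\mathcal L(\theta^*)\le2\delta+o(1),\qquad \mathbb E|\theta^*|^2\le C(\delta,c_*,B)\,P .$$

These propositions are proved in Appendices B and C.

### 5.3 Proofs of the Main Results

Both losses are convex and satisfy $(\ell')^2=2\ell$. Write $\ell_b(\theta)=\ell(\langle\theta,g_b\rangle,y_b)$. If $\eta|g_b|^2\le1/2$, a step of linearized SGD on example $b$ therefore satisfies, for every $\theta^*$,
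$$|\theta_{t+1}-\theta^*|^2\le|\theta_t-\theta^*|^2-\eta\,\ell_b(\theta_t)+2\eta\,\ell_b(\theta^*). \tag{2}$$
Taking $\theta^*=0$ gives
$$|\theta_t|^2\le\eta t. \tag{3}$$

**Proof of Theorem 5.2.** Sum (2), average over the sampling of examples and use convexity. This gives
$$\mathbb E_{\rm SGD}\,\mathcal L(\bar\theta)\le2\mathcal L(\theta^*)+\frac{|\theta^*|^2}{\eta EP}.$$
Condition on an initialization satisfying Proposition 5.5 with $\varepsilon/4$ in place of $\varepsilon$, and take $\theta^*$ from Proposition 5.6. The right side has mean at most $4\delta+C(\delta,c_*,B)/(\eta E)+o(1)$. Choose $\delta=\varepsilon^2/100$ and then $E$ large. Markov's inequality gives $\mathcal L(\bar\theta)\le\varepsilon/2$ with probability at least $1-\varepsilon/2$. Lemma D.1 transfers the conclusion to the network itself. $\square$

**Proof of Theorem 5.3.** We use a standard count. Let $H$ be the binary entropy, and let $T\subset\mathbb R^P$ be a subspace of dimension at most $uP$, where $u<1/2$, that is independent of the labels. By the Sauer–Shelah lemma, vectors $F\in T$ realize at most $2^{H(u)P}$ patterns $(\mathbf 1\{F_b>0\})_b$. A union bound then gives, for $u'<1/2$,
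$$H(u)+H(u')<1\ \Longrightarrow\ \text{with probability }1-o(1),\text{ every }F\in T\text{ has }\#\{b:y_bF_b\le0\}>u'P. \tag{4}$$

*Part 1.* The prediction vectors form a subspace of dimension at most $N$. For classification, apply (4) with $u=1/(2+\varepsilon)$ and small $u'$. For regression, the squared norm of the projection of $y$ onto this subspace has mean at most $N$ and variance at most $2N$, whereas $|y|^2=P$.

*Part 2.* We first find a fixed subspace $S\subset\mathbb R^N$ with
$$\dim S\le P/40,\qquad \mathbb E\operatorname{dist}(g,S)^2\le C\sigma^2 .$$

In the first two cases, split the layers into $K=\lfloor P/(40n^2)\rfloor$ windows of at most $2L/K$ consecutive layers. Let $S$ consist of the arrays that are constant on each window. In (1), replace the stream by its value at the start of the window and $p^l$ by its value at the end. By Lemma A.1(a) and (5) below, the mean squared error is at most $Ca_L^2/K$. In the post-nonlin case, also replace $\phi'$ by the constant $\phi_1$, which costs at most $CD$.

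In the third case, let $S$ consist of the arrays whose rows lie in the range of $U$, and replace $x^{l-1}$ by $x^0$. This costs at most $Ca_L^2$.

With probability at least $1-\delta$, the Gram matrix of the components of the $g_b$ orthogonal to $S$ has trace at most $CP\sigma^2/\delta$. At most $P/40$ of its eigenvalues then exceed $40C\sigma^2/\delta$. So there is a subspace $T\subset\mathbb R^P$, independent of the labels and of dimension at most $P/20$, such that the prediction vector of every $\theta$ lies within $|\theta|(40C\sigma^2/\delta)^{1/2}$ of $T$.

Since $H(1/20)+H(1/9)<1$, (4) shows that $T$ has distance at least $\sqrt P/3$ from $\{F:y_bF_b\ge1\ \forall b\}$. A prediction vector with loss at most $1/100$ lies within $\sqrt P/6$ of that set. Hence $|\theta|^2\ge c\delta P/\sigma^2$. The statement about SGD follows from (3). $\square$

## 6 What the Classification Leaves Open

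Corollary 5.4 gives a criterion for choosing a depthwise parametrization that is stated in terms of training. It selects the same multiplier and block as the diversity heuristics of [1].

The lower bound on the number of epochs is of order $1/D$ when $P\gg n^2/D$, which is consistent with the preference of [1] for absolute value. However, ReLU and absolute value have the same capacity, and our constants are too crude to compare their training times.

The main open question is the capacity at the output scale of $\mu$P. There, training can enlarge the span of the stream, and the converses of Theorem 5.3 need not apply.

## A Signal Propagation at Initialization

Let $\mathcal F_l$ be generated by the inputs under consideration and $W^1,\dots,W^l$. An event is *overwhelming* if its probability is $1-O(N^{-k})$ for every $k$. For random quantities, $o(1)$ means convergence to zero in probability, uniformly in the layer and neuron indices. The moment bounds of Lemma A.1 upgrade this to $L^2$ convergence for the quantities below. They also let us discard the complement of an overwhelming event at a cost of $o(1)$.

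Write $J^{l,l-1}=I+A^l$. Thus $A^l=\beta G\operatorname{diag}(\phi'(h^l))W^l$ for the post-nonlin block, and $A^l=\beta W^l\operatorname{diag}(\phi'(x^{l-1}))$ for the pre-nonlin block. By homogeneity, $x^l=J^{l,0}x^0$.

**Lemma A.1.** The following hold with constants depending only on $a$.

(a) For $l\le m$ and $\mathcal F_l$-measurable $e$,
$$\mathbb E\big[|J^{m,l}e-e|^2\mid\mathcal F_l\big]\le Ca_L^2\frac{m-l}{L}|e|^2,\qquad \mathbb E\|J^{m,l}\|^{2n}\le C^n .$$

(b) With overwhelming probability, $\|J^{m,l}\|\le C$ and $1/2\le|x^l|\le C$ for all $l\le m$, and $|g|\le C$. For any two inputs chosen independently of $W$, also $|x^l-x'^l|\le C|x^0-x'^0|$ for all $l$ with overwhelming probability.

(c) For the post-nonlin block and an $\mathcal F_{l-1}$-measurable matrix $T$, the variable $\operatorname{tr}(A^lT)$ has conditional mean zero and conditional variance at most $2\beta^2|T|^2$.

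*Proof.* Let $e^m$ be $J^{m,l}e$ or $x^m-x'^m$. Given $\mathcal F_{m-1}$, the increment $\Delta=e^m-e^{m-1}$ is $\beta G\zeta$ in the post-nonlin case and $\beta\zeta$ in the pre-nonlin case. The coordinates of $\zeta$ are i.i.d., and they are centered in the second case. In absolute value they are stochastically dominated by $\mathcal N(0,2|e^{m-1}|^2)$. Since $G\mathbf 1=0$, the increment is centered in both cases, with second moment at most $2a_L^2|e^{m-1}|^2/L$. This proves the first bound in (a).

Normalize $|e^{m-1}|=1$. Then
$$|e^m|^{2n}\le\exp\big(2n\langle e^{m-1},\Delta\rangle+n|\Delta|^2\big).$$
The inner product is centered and sub-Gaussian with variance proxy $C\beta^2$, and $|\Delta|^2$ is dominated by $2\beta^2\chi_n^2$. By Cauchy–Schwarz, the conditional mean of the right side is at most $e^{Cn/L}$. So the $2n$-th moment grows by a factor at most $e^{Cn}$ over the whole depth. A $1/2$-net of the sphere with $5^n$ points gives the second bound in (a). Markov's inequality and concentration of $|x^0|$ and $|v|$ give the upper bounds in (b).

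For the lower bound, $\langle x^0,x^l\rangle$ is a martingale. While $|x^l|\le C$, its increments are sub-Gaussian with variance proxy $C/(nL)$. With overwhelming probability it stays within $1/4$ of $|x^0|^2$, and $|x^0|\ge0.9$.

For (c), let $w_i$ be the rows of $W^l$ and $e_i$ the coordinate vectors. Then
$$\operatorname{tr}(A^lT)=\beta\sum_i\phi'(h_i^l)\,w_i^\top TGe_i .$$
The summands are conditionally independent. Their means sum to zero because $\sum_iGe_i=0$, and their second moments are at most $2|TGe_i|^2$. $\square$

Averaging over $v$ and applying (a) column by column gives, for $l\le m$,
$$\mathbb E\big[|p^l|^2\mid\mathcal F_l\big]\le Cn,\qquad \mathbb E\big[|p^l-p^m|^2\mid\mathcal F_l\big]\le Cn\,a_L^2\frac{m-l}{L}. \tag{5}$$

For the rest of Appendices A and B, the block is post-nonlin, $\alpha=1/2$ and $D>0$.

**Lemma A.2 (Two inputs).** There are deterministic functions $Q^l,R^l,\Theta$ on $[0,1]$, uniformly bounded and uniformly equicontinuous over all $l$ and $L$, with $Q^l(0)=0$ and $Q^l(1)\ge1$, such that the following holds. Let $\xi,\xi'$ be standard Gaussian inputs with fixed correlation $\rho$, and let $\Lambda$ be a bounded $\mathcal F_l$-measurable diagonal matrix. Then
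$$\langle x^l,x'^l\rangle=Q^l(\rho)+o(1),\qquad \frac{(q^l)^\top\Lambda q'^l}{n}=R^l(\rho)\frac{\operatorname{tr}\Lambda}{n}+o(1),\qquad \langle g,g'\rangle=\Theta(\rho)+o(1).$$

*Proof.* Let $V(t)$ be the covariance of $\phi$ at two standard Gaussians with correlation $t$. Its derivative is $V'(t)=\mathbb E\phi'\phi'=\phi_1^2+\frac{2D}{\pi}\arcsin t$. Put $Q^0(\rho)=\rho$, $\rho_l=Q^l(\rho)/Q^l(1)$ and
$$Q^l(\rho)=Q^{l-1}(\rho)+\frac{a^2}{L}Q^{l-1}(1)V(\rho_{l-1}),\qquad R^l(\rho)=\prod_{m>l}\Big(1+\frac{a^2}{L}V'(\rho_{m-1})\Big).$$
The stated properties hold because $V$ is Lipschitz, $V(0)=0$ and $V'$ is uniformly continuous.

*Forward pass.* Let $\hat\rho_l$ be the cosine of the angle between $x^l$ and $x'^l$. The increment of $\langle x^l,x'^l\rangle$ consists of two martingale differences of variance $O(1/(nL))$ and the term
$$\beta^2\langle G\phi(h^l),G\phi(h'^l)\rangle=\frac{a^2}{L}\Big(|x^{l-1}||x'^{l-1}|V(\hat\rho_{l-1})+O_{L^2}(n^{-1/2})\Big).$$
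The leading term is a Lipschitz function of the $2\times2$ Gram matrix while the norms lie in $[1/2,C]$. Gronwall's inequality for the three entries of that matrix gives the first claim.

*Backward pass.* Let $T^m=J^{m,l}G\Lambda G(J'^{m,l})^\top$. Then
$$(q^l)^\top\Lambda q'^l=v^\top T^Lv=\operatorname{tr}T^L+O_{L^2}(\sqrt n),\qquad \operatorname{tr}T^l=\operatorname{tr}\Lambda+O(1).$$
We have $T^m=(I+A^m)T^{m-1}(I+A'^m)^\top$. By Lemma A.1(c), the two linear terms contribute martingale differences of variance $O(1/L)$ to the trace. The quadratic term contributes
$$\beta^2\sum_i\phi'(h_i^m)\phi'(h_i'^m)\,w_i^\top T^{m-1}w_i+O\big(\beta^2\|W^m\|^2\|T^{m-1}\|\big),$$
where the error accounts for the rank-one matrix $I-G$. Since $w_i^\top T^{m-1}w_i=\operatorname{tr}T^{m-1}+O_{L^2}(\sqrt n)$, this contribution equals
$$\frac{a^2}{L}\Big(V'(\hat\rho_{m-1})\operatorname{tr}T^{m-1}+O_{L^2}(\sqrt n)\Big).$$
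Replace $\hat\rho_{m-1}$ by $\rho_{m-1}$ and solve the linear recursion to get the second claim.

The third claim follows from (1) with $\Lambda=\operatorname{diag}(\phi'(h^l)\odot\phi'(h'^l))$, which gives $\Theta=L^{-1}\sum_lQ^{l-1}V'(\rho_{l-1})R^l$. $\square$

Two-point information is enough to make all Lipschitz statistics concentrate at once.

**Lemma A.3.** Let $\Psi$ be $g$ or $x^l$. Then $\sup_F\operatorname{Var}_\xi F(\Psi(\xi))=o(1)$, where the supremum is over all $1$-Lipschitz real functions $F$.

*Proof.* Let $k$ be the corresponding kernel, $\Theta$ or $Q^l$. Fix $\rho<1$ and put
$$\xi_z=\rho\xi+\sqrt{1-\rho^2}\,z,\qquad \Psi_\rho(\xi)=\mathbb E_z\Psi(\xi_z),$$
with $z$ standard Gaussian. By Lemma A.2,
$$\mathbb E|\Psi-\Psi_\rho|^2=k(1)-2k(\rho)+k(\rho^2)+o(1).$$
Let $z'$ be an independent copy of $z$. For a unit vector $e$, Gaussian integration by parts gives
$$|\partial_e\Psi_\rho(\xi)|^2=\frac{\rho^2}{1-\rho^2}\,\mathbb E_{z,z'}\Big[\langle z,e\rangle\langle z',e\rangle\big(\langle\Psi(\xi_z),\Psi(\xi_{z'})\rangle-k(\rho^2)\big)\Big].$$
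The constant $k(\rho^2)$ may be subtracted because $\langle z,e\rangle\langle z',e\rangle$ is centered. Cauchy–Schwarz removes the dependence on $e$. The inputs $\xi_z,\xi_{z'}$ have correlation $\rho^2$, so Lemma A.2 gives $\mathbb E\|\nabla\Psi_\rho\|^2=o(1)$.

By the Gaussian Poincaré inequality,
$$\operatorname{Var}_\xi F(\Psi)\le2\mathbb E_\xi\|\nabla\Psi_\rho\|^2+2\mathbb E_\xi|\Psi-\Psi_\rho|^2$$
for every $F$. Let the sizes grow, and then let $\rho\to1$. $\square$

## B Proof That Gradients Are Spread

Fix $s\in(0,1)$. Let $z\sim\mathcal N(0,I_d)$ be independent, and put $\xi^s=\xi+sz$. Constants in this appendix do not depend on $s$, and $o(1)$ refers to fixed $s$. The vector $z$ is included in $\mathcal F_0$. By homogeneity, given $(W,v)$,
$$\big(x^l(\xi^s),g(\xi^s)\big)\ \text{ has the law of }\ \sqrt{1+s^2}\,\big(x^l(\xi),g(\xi)\big). \tag{6}$$

Quantities without an argument are evaluated at $\xi$. For a neuron $\nu=(l,i)$, write $w_\nu$ for the $i$-th row of $W^l$, and write $h_\nu=h^l_i$ and $q_\nu=q_i^l$. Define
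$$\dot x^l=J^{l,0}Uz/\sqrt d,\qquad \omega_\nu=(J^{l-1,0}U)^\top w_\nu/\sqrt d ,$$
so that $\langle w_\nu,\dot x^{l-1}\rangle=\langle\omega_\nu,z\rangle$.

### B.1 Kinks Cannot Cancel

Let $\chi_0=\operatorname{sign}$ and $\chi_1=|\cdot|$.

**Lemma B.1.** There is $c_0>0$ such that, with $\mathcal K=\{\nu:|h_\nu|\le c_0s\}$, the following holds with overwhelming probability over $(W,\xi)$. For $j\in\{0,1\}$, all vectors $Z_\nu$ in a Euclidean space, and every affine function $Y$ with values in that space,
$$\mathbb E_z\Big|Y(z)+\sum_\nu\chi_j\big(h_\nu+s\langle\omega_\nu,z\rangle\big)Z_\nu\Big|^2\ge c\,s^{2j}\sum_{\nu\in\mathcal K}|Z_\nu|^2 .$$

*Proof.* The argument for the lower bound in Lemma A.1(b), applied to each normalized nonzero column of $U$, gives $|J^{l,0}U|\ge\frac34\sqrt d$ for all $l$ with overwhelming probability. Order the neurons lexicographically. The row $w_\nu$ is independent of $J^{l-1,0}$ and of every earlier $\omega_{\nu'}$. Gaussian concentration and $\|J^{l-1,0}U\|\le C$ then give, with overwhelming probability,
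$$|\omega_\nu|\ge\tfrac12,\qquad |\langle\hat\omega_\nu,\hat\omega_{\nu'}\rangle|\le d^{-1/3}\quad(\nu\ne\nu'),$$
where $\hat\omega_\nu=\omega_\nu/|\omega_\nu|$.

Choose an integer $k>3p$, odd if $j=0$ and even if $j=1$. Since $nL\le d^p$, Gershgorin's theorem gives
$$M=\big(\langle\hat\omega_\nu,\hat\omega_{\nu'}\rangle^k\big)_{\nu,\nu'}\succeq I/2 .$$
The $k$-th normalized Hermite coefficient of $\chi_j(t+\cdot)$ is continuous in $t$ and nonzero at $t=0$. For small $c_0$, the $k$-th coefficient $\gamma_\nu$ of $\chi_j(h_\nu+s|\omega_\nu|\,\cdot)$ thus satisfies $|\gamma_\nu|\ge cs^j$ whenever $\nu\in\mathcal K$.

Projection onto the $k$-th Wiener chaos in $z$ removes $Y$. What remains has squared norm
$$\sum_{\nu,\nu'}M_{\nu\nu'}\gamma_\nu\gamma_{\nu'}\langle Z_\nu,Z_{\nu'}\rangle\ge\tfrac12\sum_\nu\gamma_\nu^2|Z_\nu|^2 .\qquad\square$$

**Lemma B.2.** There is $c_1>0$ such that, for each $\nu$,
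$$2c_1s-o(1)\le\mathbb P_\xi(\nu\in\mathcal K)\le Cs+o(1).$$
For fixed $t>0$, we also have $\mathbb P(\nu\in\mathcal K,\ |q_\nu|<t)\le Cst+o(1)$.

*Proof.* Take two independent inputs. By Lemma A.2, their preactivations at $\nu$ are asymptotically independent $\mathcal N(0,Q^{l-1}(1))$ variables. So $\mathbb P_\xi(\nu\in\mathcal K)$ has variance $o(1)$ over $W$, and its mean is the corresponding Gaussian probability up to $o(1)$. This proves the first claim.

Given $(W,\xi)$, the variable $q_\nu$ is Gaussian with variance $|J^{L,l}Ge_i|^2$. By Lemma A.1(c), $e_i^\top J^{L,l}Ge_i=1+o(1)$. The second claim follows. $\square$

### B.2 Expansion of the Stream

Let
$$\psi(h,t)=\phi(h+t)-\phi(h)-\phi'(h)t=\phi_2\big(|h+t|-|h|-t\operatorname{sign}h\big).$$
This function is $2$-Lipschitz in $t$ and vanishes when $|t|<|h|$. Put
$$\Delta^l=x^l(\xi^s)-x^l,\qquad r^l=\Delta^l-s\dot x^l,\qquad \tilde r^l=\beta\sum_{m\le l}J^{l,m}G\,\psi(h^m,sW^m\dot x^{m-1}).$$

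**Lemma B.3.** We have $\mathbb E|r^l|^2\le Cs^{11/4}+o(1)$ and $\mathbb E|r^l-\tilde r^l|^2\le Cs^{7/2}+o(1)$.

*Proof.* For a standard Gaussian vector $w$,
$$\mathbb P\big(|\langle w,x\rangle|\le|\langle w,u\rangle|\big)\le C|u|/|x|, \tag{7}$$
because this is the probability that $w$ separates $x+u$ from $x-u$.

The two sequences start at zero and satisfy
$$r^l=(I+A^l)r^{l-1}+\beta G\psi(h^l,W^l\Delta^{l-1}),$$
$$\tilde r^l=(I+A^l)\tilde r^{l-1}+\beta G\psi(h^l,sW^l\dot x^{l-1}).$$
Each increment is $\beta G$ applied to a vector with conditionally i.i.d. coordinates, so both sequences are martingales.

With overwhelming probability, $|x^{l-1}|\ge1/2$ and $|\Delta^{l-1}|+s|\dot x^{l-1}|\le Cs$. By (7), a given coordinate of either $\psi$ term is then nonzero with conditional probability at most $Cs$. By Hölder's inequality, a coordinate of the first $\psi$ term has conditional second moment at most $Cs^2s^{3/4}$. A coordinate of the difference of the two $\psi$ terms has conditional second moment at most $C|r^{l-1}|^2s^{3/4}$. Since $n\beta^2=a^2/L$, Gronwall's inequality gives the two bounds in turn. $\square$

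The next lemma is where $\alpha=1/2$ is essential.

**Lemma B.4 (The stream is spread).** For all $\varepsilon,\delta>0$ there is $c_2>0$ such that, for each $l\ge\varepsilon L$, with probability at least $1-\delta-o(1)$ over $W$,
$$\sup_{0\preceq B\preceq I,\ \operatorname{tr}B\ge\varepsilon n}\mathbb P_\xi\big((x^l)^\top Bx^l<c_2\big)=o(1).$$

*Proof.* By (6),
$$2\,\mathbb E_\xi|B^{1/2}x^l|^2\ge\tfrac12\mathbb E_{\xi,z}\big|B^{1/2}(x^l+s\dot x^l+\tilde r^l)\big|^2-\mathbb E_{\xi,z}|r^l-\tilde r^l|^2 .$$
Apply Lemma B.1 with $j=1$, taking $Z_{(m,i)}=\beta\phi_2B^{1/2}J^{l,m}Ge_i$ for $m\le l$ and zero otherwise. Fix $\lambda\in(0,\varepsilon)$ and keep only the layers $l-\lambda L<m\le l$ in the resulting lower bound. The first term on the right is then at least
$$\frac{cs^2}{nL}\sum_{m,i}\mathbb E_\xi\Big[\mathbf 1\{(m,i)\in\mathcal K\}\Big(\tfrac12B_{ii}-|J^{l,m}Ge_i-e_i|^2\Big)\Big]-o(1).$$

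By Lemma B.2, all but an $o(1)$ fraction of the neurons have $\mathbb P_\xi(\nu\in\mathcal K)\ge c_1s$. So the terms with $B_{ii}$ contribute at least $c\,\varepsilon\lambda s^3-o(1)$, simultaneously for all admissible $B$.

The subtracted terms do not depend on $B$. The event $(m,i)\in\mathcal K$ is $\mathcal F_m$-measurable, so Lemmas A.1(a) and B.2 bound their total mean by $C\lambda^2s^3+o(1)$.

Markov's inequality and Lemma B.3 now give, with probability at least $1-\delta-o(1)$,
$$\inf_B\mathbb E_\xi|B^{1/2}x^l|^2\ge c\,\varepsilon\lambda s^3-\frac C\delta\big(\lambda^2s^3+s^{7/2}\big)-o(1).$$
Choose $\lambda$ small and then $s$ small, so that the right side is bounded below by a positive constant. The function $x\mapsto|B^{1/2}x|$ is $1$-Lipschitz, so Lemma A.3 and Chebyshev's inequality finish the proof. $\square$

### B.3 Proof of Proposition 5.5

The bound on $\mathbb E_\xi|g|^2$ follows from Lemma A.2. By Lemma A.3 and Chebyshev's inequality, it suffices to bound $\inf_\Pi\mathbb E_\xi|\Pi g|^2$ below by a positive constant, with probability at least $1-\delta-o(1)$. We choose a new value of $s$ at the end.

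**Step 1: expansion of the gradient.** In layer $l$, abbreviate $x=x^{l-1}$, $q=q^l$, $q^s=q^l(\xi^s)$ and
$$\Phi=\phi'(h^l),\qquad \Phi^s=\phi'(h^l(\xi^s)),\qquad \tilde\Phi=\phi'(h^l+sW^l\dot x^{l-1}).$$
The $l$-th block of $\sqrt{nL}\,(g(\xi^s)-g)$ equals
$$\begin{aligned}&[(\tilde\Phi-\Phi)\odot q]x^\top+[\Phi\odot(q^s-q)]x^\top\\&\quad+[(\Phi^s-\tilde\Phi)\odot q]x^\top+[(\Phi^s-\Phi)\odot(q^s-q)]x^\top+[\Phi^s\odot q^s](\Delta^{l-1})^\top .\end{aligned}$$
Write $g(\xi^s)-g=T_1+\dots+T_5$ accordingly.

- By (7) and Lemma B.3, the expected fraction of coordinates with $\Phi^s\ne\tilde\Phi$ is at most $Cs^{11/8}+o(1)$. Lemma A.2 with $\Lambda=\operatorname{diag}(\Phi^s-\tilde\Phi)^2$ gives $\mathbb E|T_3|^2\le Cs^{11/8}+o(1)$.
- The expected fraction with $\Phi^s\ne\Phi$ is at most $Cs+o(1)$. Backward signals are invariant under positive rescaling of the input, so Lemma A.2 applies with $\rho=(1+s^2)^{-1/2}$. It gives $\mathbb E|T_4|^2\le Cs\max_l|R^l(1)-R^l(\rho)|+o(1)$.
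- Lemma A.1 gives $\mathbb E|T_5|^2\le Cs^2+o(1)$.

Hence
$$\mathbb E|T_3+T_4+T_5|^2\le s\,\vartheta(s)+o(1), \tag{8}$$
where $\vartheta(s)\to0$ as $s\to0$, independently of the sizes.

**Step 2: removing $T_2$.** The term $T_2$ can be as large as $T_1$, but given $\xi$ it is close to a small subspace. Split the layers into $K=\lceil\sqrt L\rceil$ nearly equal windows. Let $S_\xi\subset\mathbb R^N$ consist of the arrays with blocks $[\phi'(h^l)\odot u^l](x^{l-1})^\top$, where $u^l\in\mathbb R^n$ is constant on each window. This space does not depend on $z$ and has dimension at most $Kn$. Applying (5) at both inputs gives
$$\mathbb E\operatorname{dist}(T_2,S_\xi)^2\le C/K=o(1).$$

Let $\Pi_\xi$ be the projection onto $\operatorname{range}(\Pi)\cap S_\xi^\perp$. Then $\Pi-\Pi_\xi$ is a projection of rank at most $Kn$. By (6), (8) and Markov's inequality, with probability at least $1-\delta/2-o(1)$, all $\Pi$ satisfy
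$$6\,\mathbb E_\xi|\Pi g|^2\ge\mathbb E_{\xi,z}\big|\Pi_\xi(g(\xi^s)-g)\big|^2\ge\tfrac12\mathbb E_{\xi,z}|\Pi_\xi T_1|^2-\frac{C}{\delta}s\,\vartheta(s)-o(1). \tag{9}$$

**Step 3: separating the neurons.** Let $X_\nu\in\mathbb R^N$ have $x^{l-1}$ in row $\nu=(l,i)$ and zeros elsewhere. Then
$$T_1=\frac{\phi_2}{\sqrt{nL}}\sum_\nu\Big(\operatorname{sign}\big(h_\nu+s\langle\omega_\nu,z\rangle\big)-\operatorname{sign}h_\nu\Big)q_\nu X_\nu .$$
The vectors $X_\nu$ are orthogonal, and their norms are at most $C$ with overwhelming probability. Therefore
$$\sum_\nu|(\Pi-\Pi_\xi)X_\nu|^2\le CKn=o(nL).$$
Let $\Pi_\nu$ be the $n\times n$ diagonal block of $\Pi$ belonging to row $\nu$. Lemma B.1 with $j=0$ gives, for any fixed $t\in(0,1)$,
$$\mathbb E_{\xi,z}|\Pi_\xi T_1|^2\ge\frac{ct^2}{nL}\sum_\nu\mathbb E_\xi\Big[\mathbf 1\{\nu\in\mathcal K,\ |q_\nu|\ge t\}\,(x^{l-1})^\top\Pi_\nu x^{l-1}\Big]-o(1). \tag{10}$$

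**Step 4: most neurons contribute.** Call $\nu=(l,i)$ *usable* if both of the following hold:

- $\mathbb P_\xi(\nu\in\mathcal K,\ |q_\nu|\ge t)\ge c_1s$;
- $\mathbb P_\xi\big((x^{l-1})^\top Bx^{l-1}<c_2\big)\le c_1s/2$ for all $0\preceq B\preceq I$ with $\operatorname{tr}B\ge\varepsilon n/2$.

By Lemma B.2 and Markov's inequality, the first condition fails with probability at most $Ct+o(1)$. Lemma B.4 controls the second. We can therefore choose $t$ and $c_2$, independently of $s$, so that each neuron with $l-1\ge\varepsilon L/8$ is unusable with probability at most $\varepsilon\delta/16$ for large sizes. With probability at least $1-\delta/2$, at most a fraction $\varepsilon/4+o(1)$ of all neurons are then unusable.

If $\operatorname{rank}\Pi\ge\varepsilon N$, then $\sum_\nu\operatorname{tr}\Pi_\nu\ge\varepsilon n\cdot nL$. Since $0\preceq\Pi_\nu\preceq I$, at least a fraction $\varepsilon/2$ of the neurons have $\operatorname{tr}\Pi_\nu\ge\varepsilon n/2$. So at least a fraction $\varepsilon/5$ have this property and are usable. Each of them contributes at least $c_1c_2s/2$ to the sum in (10).

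Thus (10) is at least $c_3s-o(1)$, with $c_3>0$ independent of $s$ and $\Pi$. Choose $s$ so that $C\vartheta(s)/\delta\le c_3/4$. Then (9) gives $\inf_\Pi\mathbb E_\xi|\Pi g|^2\ge c_3s/24-o(1)$. $\square$

## C Proof of the Quantitative Cover Theorem

### C.1 Regression

Let $\mathbf K=(\langle g_b,g_{b'}\rangle)_{b,b'}$ and $\tau=\delta c_*$. Let $\theta^*$ minimize
$$\sum_b(\langle\theta,g_b\rangle-y_b)^2+\tau|\theta|^2 .$$
The minimum is $\tau y^\top(\mathbf K+\tau I)^{-1}y$, and its mean over the labels is $\tau\operatorname{tr}(\mathbf K+\tau I)^{-1}$.

Let $d_b$ be the distance from $g_b$ to the span of the other vectors. By the Schur complement formula, $[(\mathbf K+\tau I)^{-1}]_{bb}\le1/(\tau+d_b^2)$. That span is independent of $g_b$ and has codimension at least $\varepsilon N$, so $d_b^2\ge c_*$ with probability $1-o(1)$. The expected minimum is therefore at most $(\delta+o(1))P$. This bounds both the loss and the norm of $\theta^*$.

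The same argument settles classification when $P\le N/2$, since the classification loss is at most the square loss.

### C.2 Classification

Assume $N/2\le P\le(2-\varepsilon)N$. We may add independent $\mathcal N(0,N^{-4}I)$ noise to each $g_b$. This preserves the hypotheses up to constants and changes the predictions of any $\theta$ with $|\theta|=O(\sqrt N)$ by $o(1)$. So we may assume that any $N$ or fewer of the $g_b$ are linearly independent.

Put $u_b=y_bg_b$. For $z\sim\mathcal N(0,I_N)$, let $\theta(z)$ be the projection of $z$ onto the cone
$$\{\theta:\langle u_b,\theta\rangle\ge0\ \text{for all }b\}.$$
We show that a multiple of $\mathbb E_z\theta(z)$ works. Fix an example $b$, let $\theta'(z)$ be the projection onto the cone with constraint $b$ removed, and put $m(z)=\langle u_b,\theta'(z)\rangle$. If $m(z)\ge0$, then $\theta(z)=\theta'(z)$. Hence
$$\langle u_b,\theta(z)\rangle\ge m(z)_+ . \tag{11}$$

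**Step 1: $m$ is tight.** We have $\sum_b\langle u_b,\theta(z)\rangle\le|z|\,|\sum_bu_b|$. By exchangeability and (11),
$$\mathbb Em_+\le\sqrt{NB/P}\le\sqrt{2B}.$$
The label $y_b$ makes $m$ symmetric. So $\mathbb P(m<-M)\le\delta$ for $M=\sqrt{2B}/\delta$.

**Step 2: the projection has many free directions.** The map $\theta'$ is piecewise linear. Almost everywhere, its derivative $\Pi(z)$ is an orthogonal projection.

Fix a set $I$ of $k<N$ of the remaining $P-1$ examples. Write
$$z=z^\perp+\sum_{j\in I}\lambda_jg_j,\qquad z^\perp\perp g_j\ \ (j\in I).$$
Almost surely, every $\lambda_j$ is nonzero, and so is $\langle g_j,z^\perp\rangle$ for every remaining $j\notin I$. Exactly one labeling of the $P-1$ examples therefore satisfies
$$y_j\lambda_j<0\quad(j\in I),\qquad y_j\langle g_j,z^\perp\rangle>0\quad(j\notin I).$$
These are the optimality conditions for $\theta'(z)=z^\perp$ with active set $I$. They are open conditions in $z$, so they imply $\operatorname{rank}\Pi(z)=N-k$.

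The events for different sets $I$ are disjoint, and each has probability $2^{-(P-1)}$. Hence
$$\mathbb P\big(\operatorname{rank}\Pi(z)\ge\varepsilon N/4\big)\ge\mathbb P\big(\operatorname{Bin}(P-1,\tfrac12)\le(1-\varepsilon/4)N\big)=1-o(1).$$
Since $\Pi(z)$ is independent of $g_b$, the hypothesis gives
$$\mathbb P\big(|\Pi(z)g_b|^2<c_*\big)=o(1). \tag{12}$$

**Step 3: a bounded shift of $z$ creates a margin.** Put $t_*=2(M+1)/c_*$ and $B'=B/\delta$, so that $\mathbb P(|g_b|^2>B')\le\delta$. For $|u|^2\le B'$, $0\le t\le t_*$ and a measurable set $\Omega$, Cauchy–Schwarz against the Gaussian likelihood ratio gives
$$\mathbb P_z(z+tu\in\Omega)\le e^{t_*^2B'/2}\,\mathbb P_z(z\in\Omega)^{1/2}. \tag{13}$$
Almost surely,
$$m(z+t_*u_b)=m(z)+\int_0^{t_*}|\Pi(z+tu_b)g_b|^2\,dt .$$

Apply (13) conditionally on the data, and then use (12) and Jensen's inequality. Uniformly in $t$, the probability that $|g_b|^2\le B'$ and the integrand is below $c_*$ is $o(1)$. By Fubini's theorem and Markov's inequality, the probability that $|g_b|^2\le B'$ and the integral is below $c_*t_*/2=M+1$ is also $o(1)$. With Step 1, this yields
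$$\mathbb P\big(|g_b|^2\le B',\ m(z+t_*u_b)\ge1\big)\ge1-2\delta-o(1).$$

For data outside an event of probability $4\delta+o(1)$, the conditional probability of this event over $z$ is at least $1/2$. For such data, (13) gives
$$\mathbb P_z(m(z)\ge1)\ge m_*:=\tfrac14e^{-t_*^2B'}.$$

**Step 4: averaging.** Let $\theta^*=\mathbb E_z\theta(z)/m_*$. Then $|\theta^*|^2\le N/m_*^2\le2P/m_*^2$. Every example has nonnegative margin, because the cone is convex, and so has loss at most $1/2$. By (11) and Step 3, each example has margin at least $1$, and hence zero loss, with probability at least $1-4\delta-o(1)$. Therefore $\mathbb E\mathcal L(\theta^*)\le2\delta+o(1)$. $\square$

## D From the Linearized Network to the Network

**Lemma D.1.** In the setting of Theorem 5.2, fix $E$ and let $\Gamma\ge N^5$. Run SGD on the network and on its linearization with the same sequence of examples. With probability $1-o(1)$, the two final training losses differ by $o(1)$.

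*Proof.* With probability $1-o(1)$, the bounds of Lemma A.1(b) hold at every training input, $\|W^l\|\le3\sqrt n$ for all $l$, and $|v|\le2\sqrt n$. A union bound over the at most $3N^2$ pairs of an example and a neuron also gives $|h_\nu|\ge N^{-3}$ for all such pairs.

Perturb $W$ by at most $r=N^{-4}$ in Frobenius norm, at first keeping the gates $\phi'(h^l)$ frozen. The changes in the matrices $A^l$ have operator norms summing to at most $\sqrt{2L}\,\beta r\le Cr/\sqrt n$. Expanding the products and using $\|J^{m,l}\|\le C$, each $J^{m,l}$ changes by at most $Cr/\sqrt n$. Each preactivation then changes by at most $Cr<N^{-3}$. So no gate flips, and the frozen network is the true network. By (1), each gradient changes by at most $Cr$.

For $|\theta|=O(\sqrt N)$ we have $|\theta|/\Gamma\le r$. Consequently,
$$|\nabla F_\theta(\xi_b)-g_b|=O(N^{-4}),\qquad |F_\theta(\xi_b)-\langle\theta,g_b\rangle|=O(N^{-7/2}).$$
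On such a ball, the two SGD update maps differ by $O(N^{-7/2})$.

The linearized update is nonexpansive, because it is a gradient step on a convex $|g_b|^2$-smooth function with $\eta|g_b|^2\le1/2$. Its iterates have norm $O(\sqrt N)$ by (3). By induction over the $EP=O(N)$ steps, the two trajectories stay within $O(N^{-5/2})$ of each other. So do their averages and the corresponding predictions. The predictions are $O(\sqrt N)$, so the losses differ by $o(1)$. $\square$
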